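# Distributed Batch Multiplication of Non-Uniform Matrices: Download Rate, Privacy, and the Information Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence $\mathbf A$ of private $C\times D$ matrices over a prime field is shared among $N$ servers, any $\ell$ of which may learn a fraction $\alpha$ of it. A user who knows an independent public sequence $\mathbf B$ of $D\times E$ matrices must recover $\mathbf{AB}$ from any $k$ responses, with vanishing error. The capacity was known only for uniformly distributed matrices. We give a single-letter formula for the optimal download, built from an information bottleneck function, and prove it for $N=k$ in two settings.

First, the private matrices may have any distribution if the public entries are i.i.d. with a fixed non-constant law over a fixed field, $D=O(E)$, and $C=o(E/\ln E)$. The formula is then accurate to $o(CE)$ as $E\to\infty$, and the condition on $C$ is unnecessary if the private rows are independent. Second, the public matrices may have any distribution if the private ones are uniform on a subspace. The formula is then exact.

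For uniform private matrices, under a divisibility and a field-size condition, the formula is exact for every $N$ and is attained with the least possible randomness. At $\alpha=0$ the capacity is $1-\ell/k$ for all distributions and all $N$. An example shows that for $\alpha>0$ the formula does not hold for all distributions.

## I. Introduction

One-sided secure matrix multiplication models a common form of outsourcing, in which a public linear map is applied to secret-shared data. For uniformly distributed matrices and perfect privacy, its capacity is $1-\ell/k$ [2], [3]. Morteza and Chou [1] asked how much download is saved when $\ell$ colluding servers may learn a fraction $\alpha$ of the data. For uniform square matrices they found the capacity
$$\min\left(\frac{k-\ell}{k(1-\alpha)},\,1\right),\tag{1}$$
so the download falls linearly with the leakage. They also point out that the capacity for non-uniform matrices is an open problem.

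Non-uniformity changes the question. Under (1), every leaked symbol is equally useful, and one only decides how much to leak. If the data has correlated rows, or if some linear combinations are requested more often than others, one must also decide what to leak. This decision is made before the public matrix is seen.

We show that, for large classes of distributions, the best choice solves an information bottleneck problem. Let $\phi(x)$ be the largest value of $I(U;AB|B)$ over all descriptions $U$ of $A$ with $I(U;A)\le x$. The formula that replaces (1) is
$$\frac{k-\ell}{\,k-\ell\,\phi\big(\tfrac k\ell\,\alpha H(A)\big)\big/H(AB|B)\,}.\tag{2}$$
Our contributions are as follows.

(i) For $N=k$, we prove (2) asymptotically for an arbitrary private distribution when the public entries are independent and non-degenerate, and the private matrix is wide or has independent rows. It is optimal to leak linear combinations of rows, chosen according to how compressible they are (Theorem 2).

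(ii) For $N=k$, we prove (2) exactly for an arbitrary public distribution when the private matrix is uniform on a subspace (Theorem 3). For a uniform private matrix, with $k(k-\ell)\mid C$ and $q\ge N+k$, we allow stragglers and also minimize the randomness (Theorem 4).

(iii) For all distributions and all $N$, we show that (2) is exact at $\alpha=0$, and that it gives the download up to an additive term that stays bounded as $\ell/k\to1$ (Theorem 5). We also show that (2) can be wrong by a constant factor (Proposition 1), so (i) and (ii) need some hypothesis.

### A. Related works

The model comes from Chang and Tandon [2] and Jia and Jafar [3]. Chou and Kliewer [4] determined the optimal storage and randomness of secret sharing with leakage, and [1] brought this trade-off to matrix multiplication. Non-uniform data appears in [5], which trades privacy for sparsity of the shares, and in [6], which protects subsets of the data. Fosli et al. [7] study the download of perfectly private homomorphic secret sharing and use Slepian–Wolf coding to reduce it.

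The function $\phi$ is the information bottleneck function of [8], [9]. Wang, Lim, and Gastpar [10] showed that it governs caching before a request is known. Their model has no privacy constraint, and its second encoder sees all the data. Lalitha et al. [11] found a chain of subspaces that governs the compression of correlated sources by a common linear code, and the subspaces in Theorem 2 play a similar role. Lemma 6 below is a known Brascamp–Lieb inequality for finite groups [12], in the entropic form of [13].

### B. Main differences with previous works

The converse of [1] lets each leaked symbol remove one symbol of uncertainty about the product. Replacing this estimate by $\phi$ is not enough. That bounds the saving by $\frac{k}{k-\ell}\phi(\alpha H(A))$, whereas (2) asserts a saving of $\frac{\ell}{k-\ell}\phi(\frac k\ell\alpha H(A))$, and these differ when $\phi$ is not linear. The main new step is a converse that closes this gap for all schemes, linear or not. It reveals a chain of bottleneck optimizers up to a level that depends on the scheme, and then charges for every remaining level.

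On the achievability side, [1] splits the batch between two ramp schemes. We split the information in each matrix instead. The hidden part is delivered by linear source coding on the shares, following the idea of Körner and Marton [15].

### C. Paper organization

Section II gives the model and Section III the results. Sections IV and V contain the converse and the achievability proofs, and Section VI concludes. The appendices treat the specific classes of distributions.

## II. Problem Statement

**Notation.** Let $q$ be a prime. Entropies and $\log$ are in base $q$. Write $[n]\triangleq\{1,\dots,n\}$ and $[x]^+\triangleq\max(0,x)$. The notation $T\le\mathcal X$ means that $T$ is a subspace of $\mathcal X$. Bold letters denote sequences of length $m$, and $X^{s-1}\triangleq(X_1,\dots,X_{s-1})$. All random variables take finitely many values.

Let $A\in\mathbb F_q^{C\times D}$ and $B\in\mathbb F_q^{D\times E}$ be independent, with arbitrary distributions, and let $1\le\ell<k\le N$. Define
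$$F\triangleq AB,\qquad h\triangleq H(F|B),\qquad \nu\triangleq\frac{k}{k-\ell},$$
and assume $h>0$. Note that $\nu\ell/k=\nu-1$. Let $(A_s,B_s,F_s)_{s\in[m]}$ be i.i.d. copies of $(A,B,F)$.

**Definition 1.** A coding scheme for batch size $m$ consists of

- local randomness $R$, independent of $(\mathbf A,\mathbf B)$;
- shares $\tilde{\mathbf A}_i$, $i\in[N]$, which are functions of $(\mathbf A,R)$, and any $k$ of which determine $\mathbf A$;
- responses $Z_i$, $i\in[N]$, where $Z_i$ is a function of $(\tilde{\mathbf A}_i,\mathbf B)$;
- for each $\mathcal I\subseteq[N]$ of size $k$, an estimate $\hat{\mathbf F}_{\mathcal I}$ that is a function of $(Z_{\mathcal I},\mathbf B)$.

**Definition 2.** A download $d$ is achievable at leakage $\lambda\ge0$ if there are schemes, one for each $m$, such that for all $|\mathcal I|=k$ and $|\mathcal L|=\ell$,
$$\Pr[\hat{\mathbf F}_{\mathcal I}\ne\mathbf F]\to0,\qquad \limsup_m\tfrac1m I(\mathbf A;\tilde{\mathbf A}_{\mathcal L})\le\lambda,\qquad \limsup_m\tfrac1m\sum_{i\in\mathcal I}H(Z_i)\le d .$$
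Let $\Delta(\lambda)$ be the infimum of such $d$. The capacity is $C_{(\ell,\alpha,k)}\triangleq h/\Delta(\alpha H(A))$.

This model differs from [1] in two ways that matter. The decoder knows the public matrices, as in the one-sided model of [3, Theorem 3], whereas the recoverability condition of [1] uses the responses alone. We also allow a vanishing error probability, as is usual for non-uniform sources. Our converses therefore apply to the model of [1] as well.

The limit in the privacy condition is only a convenience. Our scheme for $\lambda=0$ leaks nothing, and using it on a vanishing fraction of the batch removes any excess leakage when $\lambda>0$. The case $N=k$ is the setting of [2], [3].

## III. Main Results

For $t\in[0,1]$, define
$$\Psi(t)\triangleq\inf_U\big[H(F|U,B)+t\,I(U;A)\big],\tag{3}$$
where $(U,A)$ is independent of $B$. The function $\Psi$ is concave, continuous, and non-decreasing, and $0\le\Psi(t)\le\min(h,tH(A))$. Since $I(U;F|B)\le I(U;A)$, we have $\Psi(1)=h$. Define
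$$\Delta^*(\lambda)\triangleq h+\max_{t\in[0,1]}\big[(\nu-1)\Psi(t)-\nu t\lambda\big].\tag{4}$$
By concave duality, $\Delta^*(\lambda)=\nu h-(\nu-1)\phi(k\lambda/\ell)$, so $h/\Delta^*(\alpha H(A))$ equals (2). The proofs use only (4).

The formula holds when the useful part of an optimal $U$ can be read off the product. The next definition makes this quantitative.

**Definition 3.** A *pair* $(U,V)$ consists of a variable $U$, with $(U,A)$ independent of $B$, and a function $V$ of $(U,B)$. Its $t$-*defect* is
$$\big[H(F|V,B)+tH(U)-\Psi(t)\big]+H(V|F,B).\tag{5}$$
Both terms are non-negative. We call $(A,B)$ $\epsilon$-*aligned* if, for every $t\in[0,1]$, some pair has $t$-defect at most $\epsilon$.

Let
$$\mathrm{gap}(\epsilon)\triangleq2\nu\sqrt{\epsilon h}\,\big(3+[\ln(H(A)/\epsilon)]^+\big),\qquad \mathrm{gap}(0)\triangleq0.$$

**Theorem 1 (Download Rate).** *If $(A,B)$ is $\epsilon$-aligned, then for all $N\ge k$ and $\lambda\ge0$,*
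$$\Delta(\lambda)\ge\Delta^*(\lambda)-\mathrm{gap}(\epsilon),\tag{6}$$
$$\Delta(\lambda)\le\tfrac kN\,\Delta^*\big(\tfrac Nk\lambda\big)+\big(1-\tfrac kN\big)\nu h+\nu\epsilon.\tag{7}$$
*In particular, if $N=k$, then $|\Delta(\lambda)-\Delta^*(\lambda)|\le\mathrm{gap}(\epsilon)$.*

*Proof.* See Sections IV-A and V-B. For the last claim, use (7) if $\epsilon\le h$, and otherwise use $\Delta\le\nu h$, which follows from Lemma 5. ∎

The next theorem shows that no structure of $A$ is needed for alignment. For $T\le\mathbb F_q^c$, let $T^{\oplus D}$ be the set of $c\times D$ matrices whose columns lie in $T$. For a distribution $P$ on $\mathbb F_q^{c\times D}$, define
$$\psi_t(a)\triangleq\min_{T\le\mathbb F_q^c}\Big[E\dim T-t\log P\big(a+T^{\oplus D}\big)\Big],\qquad \Phi_P(t)\triangleq\sum_aP(a)\psi_t(a).\tag{8}$$
The *bias* of $b\in\mathbb F_q$ is $\max_{z\ne0}|\mathbb E\,e^{2\pi\mathrm i zb/q}|$. It is less than $1$ unless $b$ is constant.

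**Theorem 2 (Arbitrary Private Matrix).** *Suppose that the rows of $A$ form independent groups of at most $c$ rows, with arbitrary distributions $P_1,\dots,P_G$. (For $c=C$ this is no restriction.) Suppose that the entries of $B$ are independent, with bias at most $\beta\in(0,1)$. Let*
$$\sigma\triangleq2(c-1)+4\log2+\gamma,$$
*where $\gamma\triangleq0$ if $B$ is uniform, and otherwise*
$$\gamma\triangleq\Big\lceil\frac{\ln(Eq^c)}{\ln(1/\beta)}\Big\rceil\log(Dq)+3 .$$
*Then $(A,B)$ is $C\sigma$-aligned, and $|\Psi(t)-\sum_g\Phi_{P_g}(t)|\le C\sigma$ for all $t$. Hence, if $N=k$, then for all $\lambda$,*
$$\frac{|\Delta(\lambda)-\Delta^*(\lambda)|}{CE}\le2\nu\sqrt{\frac\sigma E}\,\Big(3+\Big[\ln\frac D\sigma\Big]^+\Big).\tag{9}$$

*Proof.* See Appendix A. The bound (9) follows from Theorem 1, $h\le CE$, and $H(A)\le CD$. ∎

For fixed $k$ and $\ell$, the right side of (9) tends to zero, uniformly in the distribution of $A$, in each of the following regimes:

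- $q$ and $\beta$ are fixed, $E\to\infty$, $D=O(E)$, and $c=o(E/\ln E)$. For uniform $B$, $c=o(E)$ suffices.
- The dimensions are fixed, $c=1$, $B$ is uniform, and $q\to\infty$.

**Corollary 1.** *Fix $q,k,\ell,N$. Let the entries of $A$, and those of $B$, be i.i.d. with fixed non-constant laws. Let $D,E\to\infty$ with $D=\Theta(E)$, and let $C$ be arbitrary. If $N=k$, or if $\alpha\le\ell/N$, then the capacity tends to (1).*

*Proof.* Take $c=1$, and let $\eta$ be the entropy of an entry of $A$. Then $\psi_t(a)=\min(E,-t\log P(a))$, so by the law of large numbers $\Phi_P(t)=\min(E,t\eta D)+o(E)$. Thus $\Psi(t)=\min(h,tH(A))+o(h)$, and
$$\Delta^*(\alpha H(A))=h\max(1,\nu(1-\alpha))+o(h).$$
In both stated cases, the right sides of (6) and (7) equal this value up to $o(h)$. ∎

Dependence between rows, in contrast, makes the trade-off nonlinear.

**Example 1.** Let $A$ have rows $a$ and $a+e$. Here $a$ is uniform, and $e$ is independent of $a$ with i.i.d. entries of entropy $\eta<1$. Let $B$ be uniform, $N=k$, and $E\le\eta D=O(E)$. Up to $o(E)$,
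$$\Psi(t)=\min\big(2E,\;E+t\eta D,\;t(1+\eta)D\big).$$
It is optimal to leak $e$ first. Half of the overhead $(\nu-1)h$ is removed at $\alpha=\frac\ell k\cdot\frac{\eta}{1+\eta}$, which is arbitrarily small for small $\eta$. Under (1), this would require $\alpha=\frac{\ell}{2k}$.

We now let $B$ be arbitrary. For a subspace $T$ of matrices, write $TB\triangleq\{XB:X\in T\}$.

**Theorem 3 (Arbitrary Public Matrix).** *Let $B$ have any distribution. Suppose that $(A,J)$ is independent of $B$ and that, given $J$, the matrix $A$ is uniform on a subspace $\mathcal X_J\le\mathbb F_q^{C\times D}$. Let*
$$\Phi(t)\triangleq\mathbb E_J\min_{T\le\mathcal X_J}\big[\mathbb E_B\dim(TB)+t(\dim\mathcal X_J-\dim T)\big].$$
*Then $\Phi\le\Psi\le\Phi+H(J)$, and $(A,B)$ is $2H(J)$-aligned. In particular, if $A$ is uniform on a fixed subspace and $N=k$, then $\Psi=\Phi$ and $\Delta=\Delta^*$.*

*Proof.* See Appendix B. The last claim follows from Theorem 1. ∎

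The exact case includes symmetric, Toeplitz, and banded private matrices, over every prime field. Sparse matrices are covered by letting $J$ be an arbitrary random set of positions that carry uniform entries. Then $H(J)\le CD\log2$, so for $N=k$ and fixed dimensions, $\Delta-\Delta^*\to0$ as $q\to\infty$.

**Theorem 4 (Stragglers and Local Randomness).** *Let $A$ be uniform on $\mathbb F_q^{C\times D}$, and let $B$ have any distribution. Suppose that $k(k-\ell)$ divides $C$ and $q\ge N+k$. Then $\Delta=\Delta^*$ for every $N\ge k$, with*
$$\Psi(t)=C\min_{T\le\mathbb F_q^{1\times D}}\big[\mathbb E\dim(TB)+t(D-\dim T)\big].\tag{10}$$
*At $\lambda=\alpha H(A)$, this download is attained with zero error and with*
$$\frac{H(R)}m\to\frac{[\ell-k\alpha]^+}{k-\ell}H(A).$$
*No sequence of schemes with this leakage uses asymptotically less randomness.*

*Proof.* See Sections IV-C and V-D. ∎

**Theorem 5 (All Distributions).** *For all distributions of $A$ and $B$, all $N\ge k$, and all $\lambda\ge0$,*
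$$\Delta^*(\lambda)-\lambda\le\Delta(\lambda)\le\Delta^*(\lambda)+\tfrac k\ell\lambda .$$
*In particular, $C_{(\ell,0,k)}=1-\ell/k$.*

*Proof.* See Sections IV-B and V-C, and note that $\Delta^*(0)=\nu h$. ∎

If $\Psi(t)>t\lambda$ for some $t$, then $\Delta^*(\lambda)$ grows linearly in $\nu$. In that case $\Delta(\lambda)/\Delta^*(\lambda)\to1$ as $\ell/k\to1$. For fixed $k$ and $\ell$, however, the alignment hypothesis cannot be dropped.

**Proposition 1.** *Let $q=2$, $E=1$, and $A=XY$, where $X\in\mathbb F_2^{C\times2}$, $Y\in\mathbb F_2^{2\times D}$, and $B$ are independent and uniform. Let $\lambda=2C\ell/k$. For every $C$ and all sufficiently large $D$,*
$$\Delta^*(\lambda)\le\tfrac34C+2\nu-1,\qquad\Delta(\lambda)\ge\frac{3\nu}{3\nu+5}(2C-10).$$
*The ratio of the second bound to the first tends to $\frac{8\nu}{3\nu+5}>1$ as $C\to\infty$.*

*Proof.* See Appendix C. ∎

## IV. Converse Proof

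Fix a sequence of schemes that achieves download $d$ at leakage $\lambda$. Let $\mathcal L$ be a uniformly random $\ell$-subset of $[k]$, independent of everything else. Define $S\triangleq(\mathcal L,\tilde{\mathbf A}_{\mathcal L})$ and $Z\triangleq Z_{[k]}$. By privacy and Fano's inequality,
$$I(\mathbf A;S)\le m\lambda+o(m),\qquad H(\mathbf F|Z,\mathbf B)=o(m).\tag{11}$$

### A. Rate

The first lemma is the Han inequality argument of [1], [2], applied after revealing a variable $W$.

**Lemma 1.** *For any $W$ that is generated from $\mathbf A$ with fresh randomness,*
$$md\ge I(\mathbf F;W|\mathbf B)+\nu H(\mathbf F|S,W,\mathbf B)-o(m).$$

*Proof.* We have
$$md+o(m)\ge H(Z|\mathbf B)=I(Z;W|\mathbf B)+H(Z|W,\mathbf B),$$
and $I(Z;W|\mathbf B)\ge I(\mathbf F;W|\mathbf B)-o(m)$ by (11). Moreover,
$$\tfrac1\nu H(Z|W,\mathbf B)\overset{(a)}\ge H(Z|\mathcal L,Z_{\mathcal L},W,\mathbf B)\overset{(b)}\ge H(Z|S,W,\mathbf B)\overset{(c)}\ge H(\mathbf F|S,W,\mathbf B)-o(m),$$
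where

- (a) holds because $H(Z_{\mathcal L}|\mathcal L,W,\mathbf B)\ge\frac\ell kH(Z|W,\mathbf B)$ by Han's inequality [16];
- (b) holds because $(\mathcal L,Z_{\mathcal L})$ is a function of $(S,\mathbf B)$;
- (c) holds by (11). ∎

The second lemma says that a pair of small defect remains useful after conditioning on any side information.

**Lemma 2.** *Let $(U,V)$ have $t$-defect at most $\epsilon$, and let $(A_s,U_s)_{s\in[m]}$ be i.i.d. copies of $(A,U)$. If $(Y,\mathbf A,\mathbf U)$ is independent of $\mathbf B$, then*
$$I(\mathbf F;\mathbf U|Y,\mathbf B)\ge tH(\mathbf U|Y)-m\epsilon .$$

*Proof.* Let $\epsilon_1$ be the first term of (5). We claim that, whenever $(Y',U)$ is independent of $B$,
$$H(V|Y',B)\ge tH(U|Y')-\epsilon_1.\tag{12}$$
Both sides depend on $Y'$ only through the law of $(Y',U)$. We may therefore assume that $Y'$ is generated from $U$ with fresh randomness. Then
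$$\Psi(t)\le H(F|Y',B)+tI(Y';A)\le H(V|Y',B)+H(F|V,B)+t\big(H(U)-H(U|Y')\big),$$
which is (12). Applying (12) with $Y'=(Y,U^{s-1})$ gives
$$H(\mathbf V|Y,\mathbf B)\ge\sum_sH(V_s|Y,U^{s-1},B_s)\ge tH(\mathbf U|Y)-m\epsilon_1 .$$
Finally,
$$I(\mathbf F;\mathbf U|Y,\mathbf B)\ge I(\mathbf F;\mathbf V|Y,\mathbf B)\ge H(\mathbf V|Y,\mathbf B)-mH(V|F,B).\qquad∎$$

We now prove (6). It is trivial for $\epsilon\ge h$, because $\Delta^*\le\nu h$. The case $\epsilon=0$ follows by letting $\epsilon\downarrow0$. So assume $0<\epsilon<h$.

*1) The chain.* Let $\delta\in(0,1)$ and $n\ge1$. Define
$$t_j\triangleq(1-\delta)^j\quad(0\le j\le n),\qquad w_j\triangleq t_j-t_{j+1}\quad(j<n),\qquad w_n\triangleq t_n .$$
Thus $\sum_{j\ge p}w_j=t_p$. Put $\xi\triangleq\delta h+t_nH(A)$.

For $j\in[n]$, choose a pair $(U_j,V_j)$ with $t_j$-defect at most $\epsilon$. Generate the $U_j$ independently given $A$, and generate their sequences memorylessly from $\mathbf A$, using fresh randomness. Let $W_j\triangleq(U_1,\dots,U_j)$, with $W_0$ constant. Define
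$$x_j\triangleq H(W_j),\qquad y_j\triangleq\tfrac1mH(\mathbf W_j|S).$$
By (11) and data processing, $y_j\ge x_j-\lambda-o(1)$.

*2) What the coalition does not know.* For $0\le i\le n$,
$$\begin{aligned}\tfrac1mH(\mathbf F|S,\mathbf W_i,\mathbf B)&\overset{(a)}\ge\sum_{j>i}\tfrac1mI(\mathbf F;\mathbf U_j|S,\mathbf W_{j-1},\mathbf B)\\&\overset{(b)}\ge\sum_{j>i}t_j(y_j-y_{j-1})-n\epsilon\\&\overset{(c)}=\sum_{j>i}w_j(y_j-y_i)-n\epsilon,\end{aligned}\tag{13}$$
where (a) is the chain rule, (b) is Lemma 2, and (c) is summation by parts.

*3) What the chain reveals.* Using $U_j$ in (3) at the parameter $t_{j-1}$ gives
$$\Psi(t_{j-1})\le\Psi(t_j)+\epsilon+(t_{j-1}-t_j)x_j .$$
We also have $(1-\delta)(t_{j-1}-t_j)\le w_j$ and $\Psi(t_n)\le t_nH(A)$. Sum over $j>i$, multiply by $1-\delta$, and add $\delta\Psi(t_i)\le\delta h$. This gives
$$\Psi(t_i)\le\sum_{j>i}w_jx_j+\xi+(n-i)\epsilon.\tag{14}$$
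Next, we claim that
$$H(F|W_i,B)+t_ix_i\le\Psi(t_i)+i\epsilon.\tag{15}$$
For $i=0$, this is $\Psi(1)=h$. For $i\ge1$, start from $Y=U_i$, for which $H(F|Y,B)+t_iH(Y)\le\Psi(t_i)+\epsilon$. Adjoin $U_1,\dots,U_{i-1}$ to $Y$ one at a time. Adjoining $U_j$ changes the left side by
$$t_iH(U_j|Y)-I(F;U_j|Y,B),$$
which is at most $\epsilon$ by Lemma 2 with $m=1$, because $t_i\le t_j$. This proves (15).

Since $t_i\ge\sum_{j>i}w_j$, (14) and (15) give
$$H(F|W_i,B)\le\sum_{j>i}w_j(x_j-x_i)+\xi+n\epsilon.\tag{16}$$

*4) Choice of the level.* Let $g_j\triangleq\nu y_j-x_j$. Lemma 1 with $W=\mathbf W_i$, together with (13) and (16), gives for every $i$
$$d-h\ge\sum_{j>i}w_j(g_j-g_i)-\xi-(\nu+1)n\epsilon-o(1).\tag{17}$$
Choose $i\in\{0,\dots,n\}$ to minimize $g_i$, so that $g_i\le g_0=0$. Let
$$e_j\triangleq(\nu-1)x_j-\nu\lambda .$$
The sequence $e_j$ is non-decreasing, and $e_j\le g_j+o(1)$.

- For $j>i$, we have $g_j-g_i\ge[g_j]^+\ge[e_j]^+-o(1)$.
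- For $j\le i$, we have $e_j\le e_i\le g_i+o(1)\le o(1)$.

Letting $m\to\infty$ in (17), we obtain
$$d-h\ge\sum_{j=1}^nw_j[e_j]^+-\xi-(\nu+1)n\epsilon.\tag{18}$$

*5) Comparison with $\Delta^*$.* We claim that, for every $t\in[0,1]$,
$$(\nu-1)\Psi(t)-\nu t\lambda\le\sum_{j=1}^nw_j[e_j]^++(\nu-1)(2\xi+n\epsilon).\tag{19}$$
If $t<t_n$, this follows from $\Psi(t)\le t_nH(A)\le\xi$. Otherwise, choose $p$ with $(1-\delta)t\le t_p\le t$. Concavity gives $\Psi(t_p)\ge(1-\delta)\Psi(t)$, so $\Psi(t)\le\Psi(t_p)+\xi$. Now (19) follows from (14) with $i=p$ and from $t\ge\sum_{j>p}w_j$.

Combining (18) and (19),
$$d\ge\Delta^*(\lambda)-2\nu(\xi+n\epsilon).$$
Take $\delta=\sqrt{\epsilon/h}$ and $n=\lceil\delta^{-1}\ln(H(A)/\epsilon)\rceil$. Then $t_nH(A)\le\epsilon$, and
$$\xi+n\epsilon\le\sqrt{\epsilon h}\,\big(3+\ln(H(A)/\epsilon)\big).$$
This proves (6).

### B. All Distributions

**Lemma 3.** *Let $A^{(1)},\dots,A^{(G)}$ be independent, and let $F^{(g)}=A^{(g)}B^{(g)}$. The $B^{(g)}$ may depend on one another, but $(Y,(A^{(g)})_g)$ is independent of $(B^{(g)})_g$. If $\Psi_g$ is the function (3) for $(A^{(g)},B^{(g)})$, then*
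$$H\big((F^{(g)})_g\,\big|\,Y,(B^{(g)})_g\big)+tI\big(Y;(A^{(g)})_g\big)\ge\sum_g\Psi_g(t).$$

*Proof.* Let $Y_g\triangleq(Y,A^{(1)},\dots,A^{(g-1)})$. By the chain rule, the left side is at least $\sum_g[H(F^{(g)}|Y_g,B^{(g)})+tI(Y_g;A^{(g)})]$. ∎

Let $z\triangleq\frac1mH(\mathbf F|S,\mathbf B)$. By Lemma 3 and (11), $z\ge\Psi(t)-t\lambda-o(1)$ for every $t$. In particular, $z\ge h-\lambda-o(1)$. Lemma 1 with constant $W$ gives $d\ge z+(\nu-1)z-o(1)$. Therefore
$$d\ge h-\lambda+(\nu-1)(\Psi(t)-t\lambda)\quad\text{for every }t,$$
and so $d\ge\Delta^*(\lambda)-\lambda$. This is the lower bound of Theorem 5.

### C. Local Randomness

In the setting of Theorem 4, $(A,B)$ is $0$-aligned by Theorem 3, so $\Delta\ge\Delta^*$ by (6). The randomness bound is that of [4, Theorem 2], and we recall the argument. By Han's inequality and (11),
$$mH(A)+H(R)\ge H(\tilde{\mathbf A}_{[k]})\ge\nu H(\tilde{\mathbf A}_{[k]}|S)\ge\nu H(\mathbf A|S)\ge\nu m(1-\alpha)H(A)-o(m).$$
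It remains to note that $\nu(1-\alpha)-1=\frac{\ell-k\alpha}{k-\ell}$.

## V. Achievability Proof

### A. Coding Scheme

The scheme has two layers. The *masked layer* is perfectly private and delivers any linear function of $\mathbf A$ at cost $\nu$ per symbol. It is a standard packing of Shamir shares [17], of the kind used in [3], [7].

**Lemma 4.** *A vector $a\in\mathbb F_q^n$ can be shared so that any $\ell$ shares are independent of $a$, any $k$ shares determine $a$, and the following holds. Given any linear map $\Lambda:\mathbb F_q^n\to\mathbb F_q^r$, each server can compute $r/(k-\ell)+O(1)$ symbols such that any $k$ of these responses determine $\Lambda a$.*

*Proof.* Fix an extension field $\mathbb K$ of $\mathbb F_q$ containing distinct points $x_1,\dots,x_N,z_1,\dots,z_{k-\ell}$. For $j\in[k-\ell]$ and $u\in[n]$, independently choose a uniform polynomial $p_{j,u}$ over $\mathbb K$ of degree at most $\ell$ with $p_{j,u}(z_j)=a_u$. Server $i$ stores all the values $p_{j,u}(x_i)$. The first two properties are those of Shamir's scheme.

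Group the outputs of $\Lambda$ into elements of $\mathbb K$. Each such element is a $\mathbb K$-linear combination of the $a_u$. Consider $k-\ell$ of them, say $\sum_u\kappa_{j,u}a_u$ for $j\in[k-\ell]$, and define
$$P\triangleq\sum_jL_j\sum_u\kappa_{j,u}\,p_{j,u},$$
where the $L_j$ are the Lagrange polynomials of $z_1,\dots,z_{k-\ell}$. Server $i$ can compute $P(x_i)$. Since $\deg P\le k-1$, any $k$ such values determine $P$, and $P(z_j)$ is the $j$-th desired element. ∎

The *open layer* uses a pair $(U,V)$. Choose disjoint sets $\mathcal S_1,\dots,\mathcal S_N\subseteq[m]$ of size $\lfloor m/N\rfloor$, and fix $\delta>0$. The complete scheme is as follows.

1. The encoder shares $\mathbf A$ by Lemma 4. It also generates $\mathbf U$ memorylessly from $\mathbf A$ and gives $(U_s)_{s\in\mathcal S_i}$ to Server $i$.
2. Server $i$ computes $(V_s)_{s\in\mathcal S_i}$ and sends it compressed at rate $H(V|B)+\delta$, with $\mathbf B$ as side information.
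3. The servers use the masked layer to send $\Gamma\mathbf F$, where $\Gamma$ is a fixed linear map with
$$r\triangleq\Big\lceil m\Big(\tfrac kNH(F|V,B)+\big(1-\tfrac kN\big)h+\delta\Big)\Big\rceil$$
outputs. This is possible because $\Gamma\mathbf F$ is linear in $\mathbf A$ for each value of $\mathbf B$.

### B. Analysis of the Coding Scheme

**Lemma 5.** *For every pair $(U,V)$,*
$$\Delta\big(\tfrac\ell NH(U)\big)\le\tfrac kN\big[H(V|B)+\nu H(F|V,B)\big]+\big(1-\tfrac kN\big)\nu h .$$
*In particular, $\Delta(0)\le\nu h$.*

*Proof.* *Privacy.* Any $\ell$ masked shares are independent of $(\mathbf A,\mathbf U)$. The leakage is therefore at most $\ell\lfloor m/N\rfloor H(U)$.

*Recoverability.* Fix $\mathcal I$. With probability tending to one, the user decodes $V_s$ for all $s\in\bigcup_{i\in\mathcal I}\mathcal S_i$. By the law of large numbers, with probability tending to one, the conditional probability of $\mathbf F$ given these values and $\mathbf B$ is at least $q^{-r+m\delta/2}$. At most $q^{r-m\delta/2}$ sequences have this property.

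For a uniformly random $\Gamma$, each incorrect sequence agrees with $\mathbf F$ under $\Gamma$ with probability $q^{-r}$. Hence the error probability, averaged over $\Gamma$ and summed over the finitely many $\mathcal I$, tends to zero. We fix a $\Gamma$ that is at least as good as the average.

*Rate.* Any $k$ responses contain at most $\frac{km}N(H(V|B)+\delta)+\nu r+O(1)$ symbols. Let $\delta\to0$. The last claim is the case of constant $U$ and $V$. ∎

We now prove (7). For $\lambda=0$, it follows from $\Delta(0)\le\nu h$. The function $\Delta$ is non-increasing, and it is convex by time sharing. So for $\lambda>0$ there is $t\ge0$ such that
$$\Delta(\lambda)+\nu t\lambda\le\Delta(\lambda')+\nu t\lambda'\quad\text{for all }\lambda'\ge0.\tag{20}$$
If $t>1$, then $\lambda'=0$ gives $\Delta(\lambda)\le\nu h-\nu\lambda$. This implies (7), by evaluating (4) at $t=1$.

If $t\le1$, take a pair with $t$-defect at most $\epsilon$, and let $\lambda'=\frac\ell NH(U)$. We have
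$$H(V|B)+H(F|V,B)=h+H(V|F,B),\qquad\nu\lambda'=\tfrac kN(\nu-1)H(U).$$
Lemma 5 and (20) then give
$$\Delta(\lambda)+\nu t\lambda\le\tfrac kN\big[h+(\nu-1)\Psi(t)+\nu\epsilon\big]+\big(1-\tfrac kN\big)\nu h,$$
which implies (7).

### C. All Distributions

We use the following consequence of [10, Theorem 1] and Fano's inequality. For every $U$ as in (3) and every $\delta>0$, there are an integer $n$ and a function $M$ of $(A_1,\dots,A_n)$ such that $M$ takes at most $q^{n(I(U;A)+\delta)}$ values and
$$H(F^n|M,B^n)\le n\big(H(F|U,B)+\delta\big).$$

Apply $M$ to consecutive blocks of the batch, and encode the results with an $(N,k)$ Reed–Solomon code over $\mathbb K$. Each server stores one coded piece and returns it unchanged. As in Lemma 5, the masked layer supplies a linear hash of $\mathbf F$, now of rate $\frac1nH(F^n|M,B^n)+\delta$. This achieves
$$\text{leakage }\ \lambda'=\tfrac\ell k\big(I(U;A)+\delta\big),\qquad\text{download }\ \tfrac k\ell\lambda'+\nu\big(H(F|U,B)+2\delta\big).$$

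The function $\Theta(\lambda)\triangleq\Delta(\lambda)-\frac k\ell\lambda$ is convex and non-increasing. So for $\lambda>0$, it satisfies (20) in place of $\Delta$ for some $t\ge0$. The cases $\lambda=0$ and $t>1$ are handled as before. If $t\le1$, then letting $\delta\to0$ gives
$$\Theta(\lambda)+\nu t\lambda\le\nu H(F|U,B)+(\nu-1)tI(U;A)\le h+(\nu-1)\big[H(F|U,B)+tI(U;A)\big].$$
Taking the infimum over $U$ gives $\Theta(\lambda)\le\Delta^*(\lambda)$. This completes the proof of Theorem 5.

### D. Stragglers and Local Randomness

We complete the proof of Theorem 4. In (10), the inequality $\ge$ follows from Lemma 3 applied to the rows, and Theorem 3 applied to one row. For the reverse inequality, let $U$ consist of the rows of $A$ modulo $T$.

Fix $T\le\mathbb F_q^{1\times D}$ of codimension $u$. We construct a zero-error scheme with
$$\text{leakage }\tfrac\ell kCu,\qquad\text{download }h+(\nu-1)C\,\mathbb E\dim(TB),\qquad\text{randomness }(\nu-1)C(D-u)\tag{21}$$
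per product. It uses two ramp schemes [18] whose shares can be added to each other.

*1) Encoding.* After a change of basis, $T$ is spanned by the last $D-u$ unit vectors. Treating blocks of rows separately, we may assume $C=k(k-\ell)$. Index the rows of $A$ by
$$\Omega\triangleq\{(j,r)\in[k]^2:(r-j)\bmod k<k-\ell\}.$$
Each value of $j$, and each value of $r$, occurs $k-\ell$ times in $\Omega$. Fix distinct $x_1,\dots,x_N,z_1,\dots,z_k\in\mathbb F_q$.

A *representation* of a column $a\in\mathbb F_q^\Omega$ is a tuple $P=(P_1,\dots,P_k)$ of polynomials of degree less than $k$ such that $P_j(z_r)=a_{j,r}$ for $(j,r)\in\Omega$. Server $i$ receives $P(x_i)\in\mathbb F_q^k$. Any $k$ shares determine $P$, and hence $a$.

- For each of the last $D-u$ columns, use a uniformly random representation. This takes $k\ell=(\nu-1)C$ random symbols. Any $\ell$ shares are uniform and independent of $a$.
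- For each of the first $u$ columns, use the unique representation with $P(z_r)\in\mathcal C$ for all $r$, where $\mathcal C$ is a fixed Reed–Solomon code of length $k$ and dimension $k-\ell$. By interpolation, every share lies in $\mathcal C$. Thus $\ell$ servers learn at most $\ell(k-\ell)=\frac\ell kC$ symbols.

*2) Responses.* Let $\tilde A_i\in\mathbb F_q^{k\times D}$ collect the shares of Server $i$. Invertible column operations bring $B$ to the form $(B',B'',0)$. Here $B''$ has $\dim(TB)$ columns, $B'$ has $\operatorname{rank}B-\dim(TB)$ columns, and the last $D-u$ rows of $B'$ are zero.

Server $i$ returns $\tilde A_iB'$ and $\tilde A_iB''$. By linearity, these are shares of $AB'$ and $AB''$, so any $k$ responses determine $AB$. The columns of $\tilde A_iB'$ lie in $\mathcal C$ and take $k-\ell$ symbols each. Those of $\tilde A_iB''$ take $k$ symbols each.

Since $h=C\,\mathbb E\operatorname{rank}B$, the mean total length of $k$ responses is the download in (21). The entropy of a response to the whole batch exceeds its mean length by at most $O(\log m)$.

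*3) Time sharing.* By linear programming duality and (10), the least download of a mixture of these schemes with leakage at most $\lambda$ is $\Delta^*(\lambda)$. Multipliers $t>1$ can be ignored, because $T=\mathbb F_q^{1\times D}$ already attains the minimum in (10) at $t=1$.

The choice $T=\{0\}$ has the least download and has leakage $\frac\ell kH(A)$. If $\alpha\ge\ell/k$, we use it alone and need no randomness. Otherwise, we mix it into an optimal solution until the mean of $\frac\ell kCu$ equals $\lambda$. By (21), the randomness is then
$$(\nu-1)\big(CD-\tfrac k\ell\lambda\big)=\frac{\ell-k\alpha}{k-\ell}H(A).$$

## VI. Concluding remarks

For the classes of distributions considered here, the linear law of [1] is the special case in which the bottleneck function is linear until it saturates. When it is not, the first leaked symbols are worth more than later ones, and the optimal scheme chooses them accordingly.

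We have not determined the capacity for every distribution when $\alpha>0$. Proposition 1 shows that this would require a different formula. With stragglers, (6) and (7) need not match outside the cases of Corollary 1 and Theorem 4. We also do not know the least randomness needed to attain capacity when $A$ is not uniform.

## Appendix A. Proof of Theorem 2

We first treat one group $A$ with $c'\le c$ rows and distribution $P$. Let $M$ be the number of subspaces of $\mathbb F_q^{c'}$. Counting reduced echelon forms gives $M\le2^{c'}q^{\lfloor c'^2/4\rfloor}$, and hence
$$4\log M\le c'\big(4\log2+2(c-1)\big).\tag{22}$$

*1) A hashing property.* We construct a matrix $\Pi\in\mathbb F_q^{D\times\gamma'}$ and a constant $\kappa\ge1$, with $\gamma'+\log\kappa\le\gamma$, such that every $X\in\mathbb F_q^{c'\times D}$ with $X\Pi=0$ satisfies
$$\Pr[XB=0]\le\kappa\,q^{-E\operatorname{rank}X}.\tag{23}$$
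For uniform $B$, take $\gamma'=0$ and $\kappa=1$. Otherwise, let
$$w\triangleq\lceil\ln(Eq^c)/\ln(1/\beta)\rceil,\qquad\gamma'\triangleq\lceil w\log(Dq)\rceil .$$
There are fewer than $(Dq)^w$ non-zero row vectors $y$ of Hamming weight at most $w$. By a union bound over a random $\Pi$, some $\Pi$ satisfies $y\Pi\ne0$ for all of them.

If $X\Pi=0$, then every non-zero vector in the row space of $X$ has weight greater than $w$. For a column $b$ of $B$, summing over this row space gives
$$\Pr[Xb=0]=q^{-\operatorname{rank}X}\sum_y\mathbb E\,e^{2\pi\mathrm i\,yb/q}\le q^{-\operatorname{rank}X}(1+q^c\beta^w)\le q^{-\operatorname{rank}X}(1+1/E).$$
The columns are independent, so (23) holds with $\kappa=e$.

*2) Lower bound on $\Psi$.* Let $U$ be as in (3), and put $U'\triangleq(U,A\Pi)$. Then $I(U';A)\le I(U;A)+c'\gamma'$. Let $Q$ be the conditional distribution of $A$ given $U'$. For a fixed value of $U'$ and any $a$ in the support of $Q$,
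$$\begin{aligned}\mathbb E_B\big[-\log Q\{a':a'B=aB\}\big]&\overset{(a)}\ge-\log\sum_{a'}Q(a')\Pr[(a'-a)B=0]\\&\overset{(b)}\ge-\log\Big(\kappa\sum_Tq^{-E\dim T}Q(a+T^{\oplus D})\Big)\\&\overset{(c)}\ge E\dim T_*-\log Q(a+T_*^{\oplus D})-\log(\kappa M)\\&\overset{(d)}\ge\psi_t(a)-t\log\frac{Q(a+T_*^{\oplus D})}{P(a+T_*^{\oplus D})}-\log(\kappa M),\end{aligned}\tag{24}$$
where

- (a) holds by Jensen's inequality;
- (b) holds by (23), after grouping the $a'$ according to the column space $T$ of $a'-a$;
- (c) holds with $T_*$, a function of $(U',a)$, chosen as the index of the largest term;
- (d) holds by (8) and $t\le1$.

The mean of the left side of (24) is $H(F|U',B)$. By Jensen's inequality again,
$$\begin{aligned}\mathbb E\log\frac{Q(A+T_*^{\oplus D})}{P(A+T_*^{\oplus D})}-I(U';A)&=\mathbb E\log\frac{Q(A+T_*^{\oplus D})\,P(A)}{P(A+T_*^{\oplus D})\,Q(A)}\\&\le\log\sum_T\mathbb E_{U'}\sum_{a:P(a)>0}P(a)\frac{Q(a+T^{\oplus D})}{P(a+T^{\oplus D})}\\&=\log M,\end{aligned}$$
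because each inner sum equals $1$ when it is evaluated coset by coset. Since $H(F|U,B)\ge H(F|U',B)$, we conclude that
$$\Psi(t)\ge\Phi_P(t)-2\log M-c'\gamma.\tag{25}$$

*3) A good pair.* Let $T=T(A)$ attain the minimum in (8), and define
$$U\triangleq(T,\,A+T^{\oplus D}),\qquad V\triangleq(T,\,F+T^{\oplus E}).$$
Since $T^{\oplus D}B\subseteq T^{\oplus E}$, the variable $V$ is a function of $(U,B)$. We have
$$H(V|F,B)\le\log M,\qquad H(F|V,B)\le E\cdot\mathbb E\dim T .$$
Assigning the mass $P(\mathcal K)/M$ to each pair $(T,\mathcal K)$, where $\mathcal K$ is a coset of $T^{\oplus D}$, defines a probability distribution. Entropy is at most cross-entropy, so
$$H(U)\le\log M-\mathbb E\log P(A+T^{\oplus D}).$$
Therefore
$$\Psi(t)\le H(F|V,B)+tH(U)\le\Phi_P(t)+\log M.\tag{26}$$
By (22), (25), and (26), the $t$-defect of this pair is at most $4\log M+c'\gamma\le c'\sigma$.

*4) Several groups.* By Lemma 3, the lower bounds (25) add over the groups. Take $U$ and $V$ to be the tuples of the variables constructed for each group. Then $H(U)$, $H(F|V,B)$, and $H(V|F,B)$ are each at most the sum of their values over the groups. The group sizes add up to $C$, which proves both claims. ∎

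## Appendix B. Proof of Theorem 3

The following lemma is known [12], [13]. We include a short proof, which uses Ball's convolution argument (see [14]).

**Lemma 6.** *If $X$ takes values in $\mathcal X\le\mathbb F_q^{C\times D}$ and is independent of $B$, then*
$$K(X)\triangleq H(XB|B)-tH(X)\ge\min_{T\le\mathcal X}\big[\mathbb E\dim(TB)-t\dim T\big].$$

*Proof.* By compactness, we may choose $X$ of largest entropy among the minimizers of $K$. Let $X'$ be an independent copy of $X$, and put $Y\triangleq X+X'$. Then $2H(X)=H(Y)+H(X|Y)$, and
$$2H(XB|B)=H(YB|B)+H(XB|YB,B)\ge H(YB|B)+H(XB|Y,B).$$
Thus $2K(X)$ is at least $K(Y)$ plus an average of $K$ over the conditional laws of $X$ given $Y$. That average is at least $K(X)$, so $Y$ is also a minimizer.

It follows that $H(Y)\le H(X)=H(Y|X')$, so $Y$ is independent of $X'$. The law of $X$ is therefore invariant under translation by differences of points of its support. These differences generate a subspace $T$, because $q$ is prime, and $X$ is uniform on a coset of $T$. Hence $K(X)=\mathbb E\dim(TB)-t\dim T$. ∎

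Let $U$ be as in (3). We may assume that $U$ and $J$ are independent given $A$, so that $I(U;A)\ge I(U;A|J)$. Applying Lemma 6 to each conditional law of $A$ given $(U,J)$ yields
$$H(F|U,B)+tI(U;A)\ge H(F|U,J,B)-tH(A|U,J)+t\,\mathbb E\dim\mathcal X_J\ge\Phi(t).$$

For the other direction, let $T_J$ attain the minimum in the definition of $\Phi(t)$, and take
$$U\triangleq(J,\,A+T_J),\qquad V\triangleq(J,\,F+T_JB).$$
Then $V$ is a function of $(U,B)$, and
$$H(V|F,B)\le H(J),\qquad H(F|V,B)+tH(U)\le\Phi(t)+H(J).$$
Thus $\Psi\le\Phi+H(J)$, and the $t$-defect of this pair is at most $2H(J)$. ∎

## Appendix C. Proof of Proposition 1

Let $G\triangleq YB\in\mathbb F_2^2$, so that $F=XG$. Since $\Pr[G\ne0]\le\frac34$, we have $h\le\frac34C+1$. The choice $U=X$ gives $\Psi(t)\le2+2Ct$. Substituting these bounds into (4) gives the bound on $\Delta^*$.

For the lower bound, use the notation of Section IV. Let
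$$O\triangleq(\mathcal L,Z_{\mathcal L},\mathbf B),\qquad z\triangleq\tfrac1mH(\mathbf F|O),\qquad v\triangleq\tfrac1mH(\mathbf X|O).$$
We omit terms that vanish as $m\to\infty$. Step (a) in the proof of Lemma 1, together with (11), gives $d\ge\nu z$. Since $H(\mathbf F|\mathbf X,O)\le2m$, we also have
$$d\ge\tfrac1mI(Z;\mathbf X|\mathbf B)\ge\tfrac1mI(O,\mathbf F;\mathbf X)\ge2C-v+z-2.\tag{27}$$

We next show that the coalition knows almost nothing about $\mathbf G$. Conditioned on being non-zero, $B$ is distributed as a random column of a uniform invertible matrix. By subadditivity of entropy, any $Y'\in\mathbb F_2^{2\times D}$ independent of $B$ satisfies
$$H(Y'B|B)\ge(1-2^{-D})H(Y')/D .$$
Moreover, $H(\mathbf Y|S,\mathbf X)\ge m(2D-\lambda)$. The chain rule then gives
$$\tfrac1mH(\mathbf G|S,\mathbf X,\mathbf B)\ge(1-2^{-D})(2-\lambda/D)\triangleq2-\zeta,$$
where $\zeta\to0$ as $D\to\infty$.

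Let $O_s\triangleq(O,X^{s-1},G^{s-1})$. The average over $s$ of $2-H(G_s|O_s,X_s)$ is at most $\zeta$. By Pinsker's inequality, we can couple $G_s$ with a uniform $G_s'$ that is independent of $(O_s,X_s)$, so that $\tau_s\triangleq\Pr[G_s\ne G'_s]$ has average at most $\sqrt\zeta$.

Any two of the three non-zero combinations of the columns of $X_s$ determine $X_s$. Hence $H(X_sG_s'|O_s,G_s')\ge\frac38H(X_s|O_s)$, and
$$\begin{aligned}H(F_s|O,F^{s-1})&\ge H(X_sG_s|O_s,G_s,G_s')\\&\ge H(X_sG'_s|O_s,G_s,G_s')-\tau_sC\\&\ge\tfrac38H(X_s|O_s)-2-\tau_sC .\end{aligned}$$
Also,
$$\sum_sH(X_s|O_s)\ge H(\mathbf X|O,\mathbf G)\ge m(v-2).$$
Once $D$ is large enough that $C\sqrt\zeta\le\frac14$, we obtain $z\ge\frac38v-3$. With (27), this gives
$$d\ge2C-10-\tfrac53z\ge2C-10-\tfrac{5}{3\nu}d,$$
which is the claimed bound. ∎

## References

[1] A. Morteza and R. A. Chou, "Distributed batch matrix multiplication: Trade-offs in download rate, randomness, and privacy," arXiv:2509.15047, 2025.

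[2] W.-T. Chang and R. Tandon, "On the capacity of secure distributed matrix multiplication," in *Proc. IEEE GLOBECOM*, 2018.

[3] Z. Jia and S. A. Jafar, "On the capacity of secure distributed batch matrix multiplication," *IEEE Trans. Inf. Theory*, 2021.

[4] R. A. Chou and J. Kliewer, "Secure distributed storage: Optimal trade-off between storage rate and privacy leakage," arXiv:2403.10676, 2024.

[5] R. Bitar, M. Egger, A. Wachter-Zeh, and M. Xhemrishi, "Sparsity and privacy in secret sharing: A fundamental trade-off," arXiv:2308.06413, 2023.

[6] S. Tarnopolsky, Z. Deng, V. Ramkumar, N. Raviv, and A. Cohen, "Individual confidential computing of polynomials over non-uniform information," arXiv:2501.15645, 2025.

[7] I. Fosli, Y. Ishai, V. I. Kolobov, and M. Wootters, "On the download rate of homomorphic secret sharing," arXiv:2111.10126, 2021.

[8] H. S. Witsenhausen and A. D. Wyner, "A conditional entropy bound for a pair of discrete random variables," *IEEE Trans. Inf. Theory*, 1975.

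[9] N. Tishby, F. C. Pereira, and W. Bialek, "The information bottleneck method," in *Proc. Allerton Conf.*, 1999.

[10] C.-Y. Wang, S. H. Lim, and M. Gastpar, "Information-theoretic caching: Sequential coding for computing," arXiv:1504.00553, 2015.

[11] V. Lalitha, N. Prakash, K. Vinodh, P. V. Kumar, and S. S. Pradhan, "Linear coding schemes for the distributed computation of subspaces," arXiv:1302.5021, 2013.

[12] M. Christ, "The optimal constants in Hölder–Brascamp–Lieb inequalities for discrete Abelian groups," preprint, 2013.

[13] E. A. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities," arXiv:0710.0870, 2007.

[14] J. Bennett, A. Carbery, M. Christ, and T. Tao, "The Brascamp–Lieb inequalities: Finiteness, structure and extremals," *Geom. Funct. Anal.*, 2008.

[15] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, 1979.

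[16] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006, Section 17.6.

[17] A. Shamir, "How to share a secret," *Commun. ACM*, 1979.

[18] H. Yamamoto, "Secret sharing system using $(k,L,n)$ threshold scheme," *Electronics and Communications in Japan*, 1986.
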